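# Linearizing Model-Free Feature Screening in Any Dimension When Few Directions Are Nonnormal

Claude

*Autonomous unpublished manuscript*

Model-free screening is usually analyzed one procedure at a time. In this article we approximate the data instead. Suppose that the vector of predictors and response scores is normal in all but $H$ directions, and that the remaining standardized coordinates have a light-tailed norm. These coordinates may be discrete and may depend on the normal ones in any way. We prove that a random rotation of the $n$ observations brings the entire standardized data matrix within Frobenius distance $O_P(H\log^2 n)$ of a sample from a normal linear model. The bound does not involve the number of predictors, their correlations, the sparsity, or the structural dimension, and it needs neither noise nor smoothness. Its dependence on $H$ is optimal up to logarithmic factors. We also give a reduction that applies to every procedure. If one observation has Rényi divergence at most $D$, of some order above one, from the matching normal law, then mixing the sample and discarding a fraction $1/b$ of it leaves a total relative entropy of $O\{(bD+\log n)^4\}$ from the linear model.

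KEY WORDS: Fisher information; Iterative screening; Random rotation; Strong approximation; Ultrahigh-dimensional regression.

## 1. INTRODUCTION

Much of the theory of variable selection has been developed for the linear model with normal predictors and errors. Sure independence screening (Fan and Lv 2008) began in a linear model too. Zhu, Li, Li, and Zhu (2011) argued that no such model can be trusted when the number of predictors $p$ is exponentially large. Their method, sure independent ranking and screening (SIRS), correlates each predictor with indicators of the response. They proved consistency in ranking for a multiple-index model, under a linearity condition and a collinearity condition that tightens as the number of indices grows. Their iterative version was supported by simulation.

Behind that work lies a general question. As far as a screening procedure can tell, how different is an arbitrary regression from a linear one? Once the response has been turned into scores, marginal and iterative screening, the Lasso, and best subset selection use only inner products between columns of the data matrix. None of them changes when that matrix is multiplied on the left by an orthogonal matrix. We may therefore ask how much of the true model survives a rotation.

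Earlier answers concern particular statistics. Brillinger (1983) and Li and Duan (1989) showed that least squares estimates a single index up to scale. For single-index models with normal predictors, Plan and Vershynin (2016) bounded the error of the Lasso, Thrampoulidis, Abbasi, and Hassibi (2015) matched its limiting error to that in a linear model when $p\asymp n$, and Neykov, Liu, and Cai (2016) studied its support. Universality theorems such as that of Montanari and Saeed (2022) compare risks, and Chernozhukov, Chetverikov, and Kato (2013) approximate maxima with an error that depends on $\log p$. Approximations to a whole rotated sample (Diaconis, Eaton, and Lauritzen 1992) or a whole cross-product matrix (Bubeck and Ganguly 2018) require far fewer variables than observations.

We give an approximation to the whole data matrix that holds for every $p$. Consider normal predictors and one bounded standardized score of an arbitrary response. Before rotation, the standardized data can be at distance of order $\sqrt n$ from their linear counterpart. After rotation the distance is $O_P(\log^2n)$, even if the response is a noiseless, discontinuous function of all the predictors. More generally, with $H$ light-tailed nonnormal directions, rotation reduces the worst-case squared distance from $nH$ to $H\min(H,n)$, up to logarithmic factors. This rate cannot be improved. A second result bounds relative entropy and so covers procedures with no stability at all. It requires no lower bound on a density, and it depends on the noise level only through its logarithm.

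The proofs use the Ornstein–Uhlenbeck flow in the manner of Otto and Villani (2000), Ledoux, Nourdin, and Peccati (2015), and Bonis (2020). Bounding Fisher information by projection is familiar from the entropic central limit theorem (Artstein et al. 2004; Johnson and Barron 2004). Infinitesimal rotations have been used in Stein's method by Chatterjee and Meckes (2008). Our main new tool is an identity, obtained by rotating two observations into each other, that bounds the Fisher information of the entire rotated sample by a quantity involving only two observations.

Section 2 gives the framework and the results. Section 3 discusses their limits. The proofs are in the Appendix.

## 2. LINEARIZATION BY ROTATION

### 2.1 A General Framework

Let $x=(X_1,\ldots,X_p)^T$ have mean zero and covariance matrix $\Sigma$. Let $Y$ be any response, and let $t=t(Y)\in\mathbb R^q$ be a fixed vector of scores. Put $w=(x^T,t^T)^T$ and $d=p+q$, and assume that $\Gamma=E(ww^T)$ is finite and nonsingular. The rows of the $n\times d$ matrix $W=(X,T)$ are $n\ge2$ independent copies of $w$.

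The *linear counterpart* of $W$ is a matrix $W^*=(X^*,T^*)$ with independent $N(0,\Gamma)$ rows. Each row follows the model
$$
t^*=B^Tx^*+\varepsilon,\qquad B=\Sigma^{-1}E(xt^T),\tag{2.1}
$$
where $x^*\sim N(0,\Sigma)$ and $\varepsilon\sim N(0,\Psi)$ are independent, and $\Psi=E(tt^T)-B^T\Sigma B$.

Let $\mathcal A$ and $\mathcal I$ index the active and inactive predictors, so that $Y$ is independent of $x_{\mathcal I}$ given $x_{\mathcal A}$. If $E(x_{\mathcal I}\mid x_{\mathcal A})$ is linear, its residual is uncorrelated with both $x_{\mathcal A}$ and $t$. Every nonzero row of $B$ then belongs to an active predictor. For normal predictors, see also Bühlmann and van de Geer (2015).

Write $\gamma$ for the standard normal law in any dimension, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Our first results use the following condition, with $1\le H\le d$ and $M\ge1$.

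**(C1)** There is a $d\times d$ matrix $R$ with $R\Gamma R^T=I_d$ such that $Rw=(z^T,u^T)^T$, where $u\in\mathbb R^H$,
$$
\operatorname{law}(z)\le e^H\gamma,\qquad E\exp(|u|^2/M)\le e^H .
$$

The first inequality holds in particular when $z$ is normal. The joint law of $z$ and $u$ is otherwise restricted only by the standardization. Unlike in non-Gaussian component analysis (Blanchard et al. 2006), they need not be independent, and $u$ may be a function of all the coordinates of $z$. We give three examples.

*Example 1 (An arbitrary response).* Let $x$ be normal, and take $z=\Sigma^{-1/2}x$, $u=\Psi^{-1/2}(t-B^Tx)$, and $H=q$. Standardize the scores so that $E(tt^T)=I_q$, and suppose that $|t|\le L$. If $\varrho^2$ is the largest eigenvalue of $B^T\Sigma B$, then
$$
|u|^2\le 2(L^2+|B^Tx|^2)/(1-\varrho^2),\tag{2.2}
$$
and $|B^Tx|^2$ is stochastically smaller than $\chi^2_q$. Moreover, $1-\varrho^2\ge E(\varrho|g|-L)_+^2$ for $g\sim N(0,1)$, which keeps $\varrho$ away from one. Thus (C1) holds with $M$ depending only on $L$, whatever the conditional distribution of $Y$ given $x$.

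*Example 2 (Indicators).* Let $x$ be normal, and let $y_1<\cdots<y_q$ cut the range of $Y$ into $q+1$ equally likely slices. Take
$$
t_j(Y)=q^{-1/2}\{\mathbf 1(Y<y_j)-j/(q+1)\},\qquad j=1,\ldots,q.\tag{2.3}
$$
After standardization $|t|^2=q$. By (2.2), (C1) holds with $H=q$ and $M=8/(1-\varrho^2)$.

*Example 3 (Nonnormal predictors).* Let $x=\Lambda f+e$, where $e$ is centered normal and $f\in\mathbb R^h$ is arbitrary. Every $v^Tx$ with $\Lambda^Tv=0$ is normal. Hence (C1) holds with $H=h+q$, provided that its tail condition does. This includes factor models with nonnormal factors. It also includes active predictors of any light-tailed law, with inactive predictors equal to linear functions of them plus independent normal errors. The linearity condition of Zhu et al. (2011) may fail in such designs.

### 2.2 A Strong Approximation

Define
$$
\delta_n=\{H\min(H,n)\}^{1/2}\log^2(e+n/H).
$$

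**Theorem 1 (Strong approximation).** Assume (C1). Let $O$ be uniformly distributed on the $n\times n$ orthogonal matrices and independent of $W$. On an extension of the probability space there is a linear counterpart $W^*$ such that
$$
E\|(OW-W^*)\Gamma^{-1/2}\|_F^2\le C\delta_n^2,\tag{2.4}
$$
where $C$ depends only on $M$.

The left side of (2.4) is a sum over all $nd$ entries, without normalization. In Example 1 it is $O(\log^4n)$, uniformly over $p$, $\Sigma$, and all regression models. For an index model with a fixed number of indices, the problem reduces to a central limit theorem in fixed dimension. No such reduction is available here, because the response may depend on arbitrarily many directions.

**Theorem 2 (Optimality).** There are absolute constants $c,H_0>0$ with the following property. Whenever $\min(H,n)\ge H_0$ and $d>H$, some distribution satisfies (C1) with $M=1$ and has
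$$
E\|(OW-W^*)\Gamma^{-1/2}\|_F^2\ge cH\min(H,n)
$$
for every coupling with a linear counterpart and every orthogonal $O$, even one that depends on the data.

Matching the observations one at a time costs order $nH$ in the worst case. Theorems 1 and 2 show that rotation removes all but a vanishing fraction of this cost exactly when $H=o(n)$.

### 2.3 Iterative Feature Screening

For $S\subset\{1,\ldots,p\}$, let $P_S$ be the projection onto the span of the columns of $X$ indexed by $S$. For $k\notin S$, let $X_{\cdot k}$ be the $k$th column and define
$$
\widehat\omega_{k\mid S}=\big|n^{-1}T^T(I_n-P_S)X_{\cdot k}\big|^2.
$$
With the scores (2.3) and $S=\emptyset$, this is the SIRS utility evaluated on a grid of cut points. With $S$ equal to the set already selected, it is the corresponding iterative utility. Let $\widehat\omega^*_{k\mid S}$ be the same quantity computed from $W^*$.

**Corollary 1.** Assume (C1), $EX_k^2=1$ for all $k$, $E(tt^T)\preceq I_q$, and $q\le n$. There are $c,C>0$, depending only on $M$, such that the following holds. If $(N+1)\log(ep)\le cn$ and $1\le\lambda\le c\sqrt n/\delta_n$, then under the coupling of Theorem 1,
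$$
\max_{|S|\le N}\ \max_{k\notin S}\ \big|\widehat\omega_{k\mid S}^{1/2}-(\widehat\omega^*_{k\mid S})^{1/2}\big|\le C\lambda\delta_n/\sqrt n
$$
with probability at least $1-\lambda^{-2}-Ce^{-cn}$.

The maximum runs over all conditioning sets, so it covers sets chosen from the data. The error depends on neither $N$ nor $p$, and there is no collinearity condition. It is negligible on the usual screening scale $(\log p/n)^{1/2}$ when $\log p\gg H^2\log^4n$.

### 2.4 A Reduction for Arbitrary Procedures

A coupling is useful for procedures that are stable under small perturbations. To cover all procedures, we bound relative entropy. Let $\ell$ be the density of $w$ with respect to $N(0,\Gamma)$.

**(C2)** The density $\ell$ exists, and $E\{\ell(w)^r\}\le e^{rD}$ for some $0<r\le1$ and $D\ge1$.

Equivalently, the Rényi divergence of order $1+r$ is at most $D$. The density may be discontinuous, and it may vanish outside a set of normal measure $e^{-D}$.

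Suppose that (C1) holds and that the conditional density of $u$ given $z$ is at most $\sigma^{-H}$, where $0<\sigma\le1$. Then $\ell\le(e\sqrt{2\pi}/\sigma)^He^{|u|^2/2}$, so (C2) holds with
$$
r=1/M,\qquad D=CH\log(e/\sigma),\tag{2.5}
$$
where $C$ depends only on $M$.

In Examples 1 and 2 this can always be arranged by adding $\sigma\xi$ to the standardized scores, with $\xi\sim N(0,I_q)$ independent of the data. The matrix $B$ is unchanged. The new standardized residual has conditional density at most $\sigma^{-q}$ and squared norm at most $|u|^2+|\xi|^2$, so (C1) persists with $4M$ in place of $M$. Taking $\sigma=n^{-100}$, for instance, gives $D=O(q\log n)$.

Let $b\ge2$ divide $n$, and put $m=n-n/b$. We mix the sample as follows.

*Step 1.* Split the rows of $W$ into blocks of size $b$. Multiply each block by an independent uniform $b\times b$ orthogonal matrix, and delete its last row.

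*Step 2.* Multiply the remaining $m\times d$ matrix by an independent uniform $m\times m$ orthogonal matrix.

Write the result as $QW$. The mixing uses no unknown quantity, and its cost is linear in $d$. Let $\Delta=bD+\log n$.

**Theorem 3 (Reduction to the linear model).** Under (C2),
$$
\mathrm{KL}\{\operatorname{law}(QW)\,\|\,N(0,\Gamma)^{\otimes m}\}\le C\Delta^4,
$$
where $C$ depends only on $r$.

**Corollary 2.** Parts (a) and (b) hold under (C2), with $C$ depending only on $r$.

(a) Suppose that a procedure, possibly randomized, fails with probability at most $\epsilon<1$ on $m$ observations from (2.1). Applied to $QW$, it fails with probability at most $C\Delta^4/\log(1/\epsilon)$. Failure may be any event defined by the procedure's input, its output, and $\Gamma$.

(b) For $k\le m$, the first $k$ rows of $QW$ are within total variation distance $C\Delta^2(k/m)^{1/2}$ of an independent sample from (2.1).

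(c) In Example 1 with $q=1$ and no added noise, one can write, on an extension of the probability space,
$$
QT=QXB+\varepsilon+e,\qquad E|e|^2\le C(b\log n)^4.
$$
Here $\varepsilon\sim N(0,\Psi I_m)$ is independent of $QX$, and $C$ depends only on $L$.

Guarantees for screening and selection commonly have failure probability $p^{-c}$. If $\log p\gg(D+\log n)^4$, part (a) carries every such guarantee over from the normal linear model. Letting $b$ grow slowly, only a vanishing fraction of the sample is lost, so leading constants in sample-size requirements are preserved. This applies equally to nonconvex penalties, exhaustive search, and Bayesian selection.

Part (b) transfers guarantees at a fixed level, such as coverage or false discovery rate control, up to an additive $o(1)$ when $k=o(n/\Delta^4)$.

## 3. DISCUSSION

Some restriction on nonnormality is unavoidable in Theorem 1. If the predictors are independent random signs, each column has norm exactly $\sqrt n$. The norm of a standard normal column has variance bounded away from zero, so the left side of (2.4) is at least $cp$.

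The target of the linear counterpart is $B$. An active predictor whose row of $B$ vanishes is inactive in (2.1). For example, if $x$ is normal and $Y=X_1^2$, then $B=0$ for every score. Recovering all of $\mathcal A$ through our results therefore still requires every active row of $B$ to be nonzero.

We have taken the predictor means as known and the scores as fixed, although the scores may be chosen from an independent pilot sample. Corollary 1 thus concerns the grid form of SIRS, rather than the form that uses every observed response as a cut point. We do not know whether the logarithms in Theorem 1 are needed, and we do not claim that the exponent four in Theorem 3 is optimal.

## APPENDIX: PROOFS

### Preliminaries

Theorems 1 and 3 are invariant under nonsingular linear transformations of $w$. In proving them we take $\Gamma=I_d$, and under (C1) we take $w=(z^T,u^T)^T$.

For a law $\mu$ with density $f$ with respect to $\gamma$, write $\mathrm{KL}(\mu)=\int f\log f\,d\gamma$ and $I(\mu)=\int|\nabla\log f|^2d\mu$. Let $\mu_s$ be the law of $\sqrt{1-s}\,\xi+\sqrt s\,g$, where $\xi\sim\mu$ and $g\sim\gamma$ are independent. For $s>0$ it has a smooth positive density. If $\mu$ has density $f$, that density is
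$$
U_sf(y)=\int f(\sqrt{1-s}\,y+\sqrt s\,g)\,d\gamma(g).
$$
The operator $U_s$ multiplies Hermite polynomials of degree $N$ by $(1-s)^{N/2}$.

We use the following standard facts for laws with finite second moments (Otto and Villani 2000; Bakry, Gentil, and Ledoux 2014). The functional $I$ is convex, rotation invariant, and additive over products. The ratio $I(\mu_s)/(1-s)$ is nonincreasing in $s$. With $\mathcal W_2$ the quadratic Wasserstein distance,
$$
\mathcal W_2(\mu,\gamma)\le\int_0^1\frac{I(\mu_s)^{1/2}}{2(1-s)}\,ds.\tag{A.1}
$$
If $\mathrm{KL}(\mu)<\infty$, then
$$
\mathrm{KL}(\mu_s)=\int_s^1\frac{I(\mu_v)}{2(1-v)}\,dv,\qquad 0\le s<1.\tag{A.2}
$$
We also use the entropy inequality $E_\mu F\le\mathrm{KL}(\mu\|\mu')+\log E_{\mu'}e^F$.

**Lemma A.1.**

(a) Let $(\xi,\eta)$ have density $F$ with respect to a product probability measure $\mu\otimes\mu'$. Suppose that $\int F^{1+r}d(\mu\otimes\mu')\le e^{rA}$ with $0<r\le1$. Then $\kappa=\mathrm{KL}\{\operatorname{law}(\eta\mid\xi)\,\|\,\mu'\}$ satisfies $P(\kappa>A+v)\le e^{-rv/2}$ for $v\ge0$.

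(b) If $\eta$ has relative entropy $\kappa$ with respect to $\gamma$, then $|E\eta|^2\le2\kappa$ and $\|E\eta\eta^T-I\|_F\le C(1+\kappa)$, with $C$ absolute.

*Proof.* (a) Let $f$ be the density of $\xi$. Then $\kappa=E\{\log(F/f)\mid\xi\}$, and $Ef^{-r}=\int_{f>0}f^{1-r}d\mu\le1$. The Jensen and Cauchy–Schwarz inequalities give
$$
Ee^{r\kappa/2}\le E(F/f)^{r/2}\le(EF^r)^{1/2}(Ef^{-r})^{1/2}\le e^{rA/2}.
$$
Now apply Markov's inequality.

(b) The first bound is the entropy inequality for linear functions. For the second, let $\lambda_j$ be the eigenvalues of $E\eta\eta^T$. The normal law maximizes entropy for given second moments, so
$$
2\kappa\ge\sum_j(\lambda_j-1-\log\lambda_j)\ge c\sum_j\min\{|\lambda_j-1|,(\lambda_j-1)^2\}.
$$
Separating the terms with $|\lambda_j-1|\le1$ from the others gives the bound $C(\sqrt\kappa+\kappa)$. ∎

The next lemma is the key to Theorem 1. Its right side contains no factor of $n$ or $d$.

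**Lemma A.2.** Let $w$ have a smooth positive density $\ell$ with respect to $\gamma$, with $Eww^T=I_d$. Put $\rho=\nabla\ell/\ell$ and $h=\nabla^2\ell/\ell$. For $n\ge2$, the law $\nu$ of $OW$ satisfies
$$
I(\nu)\le4E\|h(w)\|_F^2+4E|\rho(w)|^2\,\sup_{|e|=1}E\{|\rho(w)|^2(e^Tw)^2\}.\tag{A.3}
$$

*Proof.* We may assume that the right side is finite. Gaussian integration by parts gives
$$
Eh(w)=E\{\rho(w)w^T\}=Eww^T-I_d=0.\tag{A.4}
$$
Let $w_i$ be the $i$th row of $W$, written as a column, and put $\rho_i=\rho(w_i)$ and $h_i=h(w_i)$.

Take a smooth compactly supported map $\Phi:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$, and define $v(W)=\int O^T\Phi(OW)\,dO$, with rows $v_i$. This map is smooth and compactly supported, and $v(O'W)=O'v(W)$ for every orthogonal $O'$. Let $Z=OW$ have density $L$ with respect to $\gamma$. Integrating by parts in $Z$ and then in $W$,
$$
\begin{aligned}
E\langle\Phi(Z),\nabla\log L(Z)\rangle
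&=E\{\langle Z,\Phi(Z)\rangle-\operatorname{div}\Phi(Z)\}\\
&=E\{\langle W,v(W)\rangle-\operatorname{div}v(W)\}=\sum_jE\langle v_j,\rho_j\rangle .
\end{aligned}\tag{A.5}
$$

Fix $i\ne j$, and rotate rows $i$ and $j$ into each other through an angle $\theta$. At $\theta=0$ the derivatives of $w_i$, $w_j$, and $v_i$ are $w_j$, $-w_i$, and $v_j$, respectively. The rotation preserves $\gamma$, so the derivative of
$$
\langle v_i,\nabla\ell(w_j)\rangle\prod_{k\ne j}\ell(w_k)
$$
has $\gamma$-integral zero. Computing this derivative yields
$$
E\langle v_j,\rho_j\rangle=E\langle v_i,a_{ij}\rangle,\qquad a_{ij}=h_jw_i-\rho_jw_j^T\rho_i.\tag{A.6}
$$

Let $A$ be the matrix with rows $(n-1)^{-1}\sum_{j\ne i}a_{ij}$. Summing (A.6) over all pairs $i\ne j$ shows that (A.5) equals $E\langle v(W),A\rangle=E\langle\Phi(Z),OA\rangle$. Since $\Phi$ is arbitrary,
$$
\nabla\log L(Z)=E(OA\mid Z).
$$

Given $w_i$, the vectors $a_{ij}$, $j\ne i$, are independent, and by (A.4) they have mean zero. Therefore
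$$
I(\nu)\le E\|A\|_F^2=\frac n{n-1}E|a_{12}|^2\le4E|h_2w_1|^2+4E\{|\rho_2|^2(w_2^T\rho_1)^2\}.
$$
Independence and $Ew_1w_1^T=I_d$ now give (A.3). ∎

### Proof of Theorem 1

Constants depend only on $M$. Put $L_s=\log(e/s)$. Let $w_s=\sqrt{1-s}\,w+\sqrt s\,g$ have density $\ell_s$, and define $\rho_s$ and $h_s$ from $\ell_s$ as in Lemma A.2.

*Step 1. We bound the divergence of $w_s$.* Write $w_s=(z_s^T,u_s^T)^T$. The law of $z_s$ is at most $e^H\gamma$, and the conditional Lebesgue density of $u_s$ given $z_s$ is at most $(2\pi s)^{-H/2}$. Hence
$$
\ell_s(w_s)\le e^Hs^{-H/2}\exp(|u_s|^2/2).
$$
Also $|u_s|^2\le|u|^2+|g'|^2$, where $g'$ consists of the last $H$ coordinates of $g$. With $r=1/(2M)$, (C1) gives $E\exp(r|u_s|^2/2)\le e^{H/4}2^{H/2}$. It follows that
$$
\int\ell_s^{1+r}d\gamma\le\exp(rCHL_s).\tag{A.7}
$$

*Step 2. We bound the derivatives of $\ell_s$ for $0<s\le1/2$.* We have $\ell_s=U_\tau\ell_{s/2}$ with $\tau=s/(2-s)\ge s/2$. Let $(y,\eta)$ have density $\ell_{s/2}(\sqrt{1-\tau}\,y+\sqrt\tau\,\eta)$ with respect to $\gamma\otimes\gamma$. Then $y$ has the law of $w_s$. Differentiating the normal kernel gives
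$$
\rho_s(y)=\Big(\frac{1-\tau}\tau\Big)^{1/2}E(\eta\mid y),\qquad
h_s(y)=\frac{1-\tau}\tau\,E(\eta\eta^T-I\mid y).
$$
Let $\kappa$ be the relative entropy of $\eta$ given $y$. By Lemma A.1 and (A.7), there is $A_s\le CHL_s$ such that
$$
|\rho_s(y)|^2\le4\kappa/s,\qquad\|h_s(y)\|_F\le C(1+\kappa)/s,\qquad E(\kappa-A_s)_+^2\le C.
$$
In particular, $E|\rho_s|^2\le CHL_s/s$ and $E\|h_s\|_F^2\le C(HL_s/s)^2$.

Condition (C1) implies $E(e^Ty)^4\le CH^2$ for every unit vector $e$, while $E(e^Ty)^2=1$. Consequently,
$$
E\{|\rho_s(y)|^2(e^Ty)^2\}\le\frac4s\Big[A_s+\{E(\kappa-A_s)_+^2\,E(e^Ty)^4\}^{1/2}\Big]\le CHL_s/s.
$$

*Step 3. We integrate along the flow.* Let $\nu$ be the law of $OW$. Then $\nu_s$ is the law of a rotated sample of $n$ copies of $w_s$. Convexity and additivity give $I(\nu_s)\le nE|\rho_s|^2$. Combining this with Lemma A.2 and Step 2,
$$
I(\nu_s)^{1/2}\le C\min\{(nHL_s/s)^{1/2},\ HL_s/s\},\qquad0<s\le1/2.\tag{A.8}
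$$
The interval $[1/2,1]$ contributes at most $CI(\nu_{1/2})^{1/2}$ to (A.1), by the monotonicity of $I(\nu_s)/(1-s)$.

If $H\ge n/2$, the first bound in (A.8) gives $\mathcal W_2(\nu,\gamma)\le C\sqrt{nH}$. Otherwise, use the first bound for $s\le H/n$ and the second for $s>H/n$. This gives
$$
\mathcal W_2(\nu,\gamma)\le CH\log^{1/2}(en/H)+CH\log^2(en/H).
$$
In both cases $\mathcal W_2(\nu,\gamma)\le C\delta_n$. Drawing $W^*$ given $OW$ from an optimal coupling proves (2.4). ∎

### Proof of Theorem 2

Let $x\sim N(0,I_{d-H})$, and let $Y$ be independent of $x$ and uniform on $\{1,\ldots,H\}$. Put $t_j(Y)=\sqrt H\,\mathbf 1(Y=j)$. Then $\Gamma=I_d$, and (C1) holds with $u=t$ and $M=1$.

The $j$th column of $OT$ has norm $(HN_j)^{1/2}$, where $N_j$ is binomial with parameters $n$ and $1/H$. The norm of a standard normal vector has variance at most one. The $L^2$ distance between two random variables is at least the difference of their standard deviations, so
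$$
E\|OW-W^*\|_F^2\ge H\Big[\{H\operatorname{var}(N_1^{1/2})\}^{1/2}-1\Big]_+^2.\tag{A.9}
$$

Put $\lambda=n/H$, and let $N'$ be an independent copy of $N_1$. Suppose first that $\lambda\ge1$. Then $E(N_1-N')^2\ge\lambda$ and $E(N_1-N')^4\le C\lambda^2$, so Hölder's inequality gives $E|N_1-N'|\ge c\sqrt\lambda$. On the other hand, factoring the difference and applying the Cauchy–Schwarz inequality,
$$
(E|N_1-N'|)^2\le8\lambda\operatorname{var}(N_1^{1/2}).
$$
Thus $\operatorname{var}(N_1^{1/2})\ge c$.

If $\lambda<1$, then $\operatorname{var}(N_1^{1/2})\ge P(N_1=0)P(N_1\ge1)\ge c\lambda$. In either case $H\operatorname{var}(N_1^{1/2})\ge c\min(H,n)$. For $H_0$ large enough, (A.9) proves the theorem. ∎

### Proof of Corollary 1

Replacing $W$ by $OW$ changes no utility, so we make this replacement. Put $\eta=\|(W-W^*)\Gamma^{-1/2}\|_F$. By Theorem 1, with probability at least $1-\lambda^{-2}$ we have $\eta\le C\lambda\delta_n\le\sqrt n/4$. For every set $J$ of columns,
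$$
\|(W_J-W_J^*)\Gamma_{JJ}^{-1/2}\|_{\rm op}\le\eta.\tag{A.10}
$$

For $k\le n$, the singular values of an $n\times k$ standard normal matrix lie within $\sqrt k+v$ of $\sqrt n$, except with probability at most $2e^{-v^2/2}$ (Davidson and Szarek 2001). By a union bound, the following statements hold together with probability at least $1-Ce^{-cn}$. Every $X_S^*\Sigma_{SS}^{-1/2}$ with $|S|\le N$ has smallest singular value at least $\sqrt n/2$; every column of $X^*$ has norm at most $2\sqrt n$; and $\|T^*\|_{\rm op}\le3\sqrt n$.

On these events, (A.10) shows that $P_S$ and its counterpart $P_S^*$ have the same rank, and
$$
\|P_S-P_S^*\|_{\rm op}=\|(I-P_S)P_S^*\|_{\rm op}\le2\eta/\sqrt n.
$$
It also gives $|X_{\cdot k}-X^*_{\cdot k}|\le\eta$ and $\|T-T^*\|_{\rm op}\le\eta$. Replacing the three factors of $T^T(I-P_S)X_{\cdot k}$ one at a time changes that vector by at most $C\eta\sqrt n$. Division by $n$ completes the proof. ∎

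### Proof of Theorem 3

Constants depend only on $r$. Let $V$ be the $m\times d$ matrix produced by the first mixing step, with rows $v_i$. Write $Z=OV=QW$, where $O$ is now $m\times m$, and let $\nu$ be the law of $Z$.

Let $F$ be the density of one rotated block before its last row is deleted, and let $f$ be its density afterward. Jensen's inequality gives
$$
\int f^{1+r}d\gamma\le\int F^{1+r}d\gamma\le e^{rbD}.\tag{A.11}
$$
In particular, $\mathrm{KL}(\nu)<\infty$.

*Step 1. The deleted rows supply an integration by parts formula.* Write one rotated block as $(v_1,\ldots,v_{b-1},y)$, and put
$$
A=E(yy^T-I_d\mid v_1,\ldots,v_{b-1}).
$$
Since $Eyy^T=I_d$, we have $EA=0$.

Let $\phi$ be a smooth $\mathbb R^d$-valued function of the retained rows, bounded and with bounded derivatives. The law of the block is unchanged when $v_i$ and $y$ are rotated into each other. Differentiating $E\langle\phi,y\rangle$ with respect to the angle gives
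$$
E\{\langle v_i,\phi\rangle-\operatorname{div}_i\phi\}=E\langle A,\nabla_i\phi\rangle,\tag{A.12}
$$
where the subscript $i$ denotes differentiation with respect to $v_i$.

For each of the $m$ retained rows, let $A_i$ be the matrix $A$ of its block, and put $A_{\max}=\max_i\|A_i\|_F$. By Lemma A.1 and (A.11), $\|A\|_F\le C(1+\kappa)$, where $P(\kappa>bD+v)\le e^{-rv/2}$. A union bound and the independence of the blocks yield
$$
EA_{\max}^4\le C\Delta^4,\qquad\frac1mE\Big\|\sum_iA_i\Big\|_F^2=(b-1)E\|A\|_F^2\le C\Delta^3.\tag{A.13}
$$

Let $o_i$ be the $i$th column of $O$. Take a smooth bounded map $\Phi$ on $\mathbb R^{m\times d}$ with bounded derivatives. Apply (A.12) to the $i$th row of $O^T\Phi(OV)$, conditionally on $O$ and the other blocks, and sum over $i$. We obtain
$$
E\{\langle Z,\Phi(Z)\rangle-\operatorname{div}\Phi(Z)\}=E\langle\Theta,\nabla\Phi(Z)\rangle,\qquad
\Theta=E\Big(\sum_io_io_i^T\otimes A_i\ \Big|\ Z\Big).\tag{A.14}
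$$

*Step 2. We show that $E\|\Theta\|_F^2\le C\Delta^3$.* Fix an $md\times md$ matrix $\Xi$ with $d\times d$ blocks $\Xi_{jk}$ and $\|\Xi\|_F=1$. Define
$$
\Xi(o,o')=\sum_{j,k}o(j)\,o'(k)\,\Xi_{jk},\qquad\bar\Xi=\frac1m\sum_j\Xi_{jj},\qquad
\psi(O)=\sum_i\|\Xi(o_i,o_i)-\bar\Xi\|_F,
$$
where $o(j)$ is the $j$th coordinate of $o$. Note that $\|\bar\Xi\|_F\le m^{-1/2}$.

If $o$ is uniform on the sphere and $G$ is any $m\times m$ matrix, then $o^TGo$ has mean $\operatorname{tr}(G)/m$ and variance at most $2\|G\|_F^2/m^2$. Applying this to each entry of $\Xi(o,o)$ gives $E\psi\le\sqrt2$.

Let $\Xi(\cdot,o)$ and $\Xi(o,\cdot)$ be the arrays obtained by contracting one index. For orthogonal $O$ and $O'$,
$$
|\psi(O)-\psi(O')|\le\sum_i|o_i-o_i'|\,\{\|\Xi(\cdot,o_i)\|_F+\|\Xi(o_i',\cdot)\|_F\}\le2\|O-O'\|_F.
$$
The last inequality uses $\sum_i\|\Xi(\cdot,o_i)\|_F^2=\sum_i\|\Xi(o_i',\cdot)\|_F^2=1$.

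A function on the special orthogonal group that is 1-Lipschitz in Frobenius norm exceeds its mean by $v$ with probability at most $2e^{-cmv^2}$ (Meckes 2019, chap. 5). Changing the sign of a column does not alter $\psi$, so this bound applies to $\psi/2$ on the whole orthogonal group. Hence, for absolute constants $c$ and $C$,
$$
E\exp(cm\psi^2)\le e^{Cm}.
$$
Let $\kappa_Z$ be the relative entropy of the law of $O$ given $Z$ with respect to the uniform law. The entropy inequality now gives, for every $\Xi$,
$$
E(\psi^2\mid Z)\le C(1+\kappa_Z/m).\tag{A.15}
$$

The density of $(Z,O)$, with respect to the product of $\gamma$ and the uniform law, is the product of $f$ over the blocks of $O^TZ$. By (A.11), Lemma A.1(a) applies with $nD$ in place of $A$. Since $m\ge n/2$, it gives $E(1+\kappa_Z/m)^2\le CD^2$.

Finally,
$$
\begin{aligned}
\langle\Theta,\Xi\rangle&=E\Big\{\sum_i\langle A_i,\Xi(o_i,o_i)\rangle\ \Big|\ Z\Big\}\\
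&\le m^{-1/2}E\Big(\Big\|\sum_iA_i\Big\|_F\ \Big|\ Z\Big)+\{E(A_{\max}^2\mid Z)\,E(\psi^2\mid Z)\}^{1/2}.
\end{aligned}
$$
Insert (A.15), and take the supremum over $\Xi$ for each value of $Z$. Squaring, taking expectations, and using (A.13) and the Cauchy–Schwarz inequality, we find
$$
E\|\Theta\|_F^2\le C\Delta^3+C\Delta^2D\le C\Delta^3.\tag{A.16}
$$

*Step 3. We bound the entropy after smoothing.* This step follows Ledoux et al. (2015). Regard matrices as vectors, and put $Z_s=\sqrt{1-s}\,Z+\sqrt s\,g$, with $g$ an independent standard normal vector. By (A.14) and integration by parts in $g$,
$$
E\{\langle Z_s,\Phi(Z_s)\rangle-\operatorname{div}\Phi(Z_s)\}
=(1-s)E\langle\Theta,\nabla\Phi(Z_s)\rangle
=\frac{1-s}{\sqrt s}E\langle\Theta g,\Phi(Z_s)\rangle.
$$
The gradient of the log density of $\nu_s$ is therefore $(1-s)s^{-1/2}E(\Theta g\mid Z_s)$. Thus $I(\nu_s)\le(1-s)^2s^{-1}E\|\Theta\|_F^2$. By (A.2) and (A.16),
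$$
\mathrm{KL}(\nu_s)\le C\Delta^3\log(1/s).\tag{A.17}
$$

*Step 4. We remove the smoothing.* Consider a function of two rows $(v,y)$. Let $\mathcal R$ average it over planar rotations of these rows and then integrate out $y$ under $\gamma$. The adjoint of $\mathcal R$ in $L^2$ maps $\phi$ to the average over $\theta$ of $\phi(v\cos\theta+y\sin\theta)$. Hence $\mathcal R\mathcal R^*$ multiplies Hermite polynomials of degree $N\ge1$ by
$$
\frac1{2\pi}\int_0^{2\pi}\cos^N\theta\,d\theta\le N^{-1/2}.
$$
It follows that
$$
\|(I-U_s)\mathcal R\|_{L^2\to L^2}\le\sup_{N\ge1}\min(1,Ns)N^{-1/4}\le s^{1/4}.\tag{A.18}
$$

Let $\mathcal R_b$ average a function of $b$ rows over all $b\times b$ orthogonal matrices and then integrate out the last row. Thus $f=\mathcal R_bF$. After averaging, the function is invariant under planar rotations of any retained row with the last row. So (A.18) applies to each retained row, with the others held fixed.

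The operator $U_s$ on a block is the product of its rowwise versions, which are commuting contractions. Telescoping gives $\|(I-U_s)\mathcal R_b\|_{L^2\to L^2}\le bs^{1/4}$. The norm of the same operator on $L^1$ is at most two. By Riesz–Thorin interpolation and (A.11),
$$
\|f-U_sf\|_{L^{1+r}(\gamma)}\le2b\,s^{r/4}e^{bD}.\tag{A.19}
$$

Since $|1+\log a|\le C(a^{-1/2}+a^r)$ for $a>0$, we have, for $a,a'\ge0$,
$$
|a\log a-a'\log a'|\le C\{|a-a'|^{1/2}+|a-a'|(a^r+a'^{\,r})\}.
$$
Hölder's inequality, (A.11), and (A.19) then show that the law $\mu$ of one retained block satisfies
$$
\mathrm{KL}(\mu)-\mathrm{KL}(\mu_s)\le Cb\,e^{2bD}s^{r/8}.
$$
Convexity and additivity give $I(\nu_v)\le(n/b)I(\mu_v)$ for every $v$. By (A.2),
$$
\mathrm{KL}(\nu)-\mathrm{KL}(\nu_s)\le Cn\,e^{2bD}s^{r/8}.
$$
Take $s=\exp(-16\Delta/r)$. The last expression is then at most $C$, and (A.17) gives $\mathrm{KL}(\nu)\le C\Delta^4$. ∎

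### Proof of Corollary 2

(a) Adjoining independent randomization does not change relative entropy. Apply the entropy inequality to $\log(1/\epsilon)$ times the indicator of failure. This gives $P(\text{failure})\log(1/\epsilon)\le C\Delta^4+\log2$.

(b) The rows of $QW$ are exchangeable, and relative entropy with respect to a product measure is superadditive over disjoint sets of rows. The first $k$ rows therefore have relative entropy at most $C\Delta^4/\lfloor m/k\rfloor$. Pinsker's inequality gives the claim.

(c) Let $\sigma=n^{-1/2}$ and $\tilde u=(u+\sigma\xi)/(1+\sigma^2)^{1/2}$, where $\xi\sim N(0,1)$ is independent of the data. By (2.5), the vector $(z^T,\tilde u)^T$ satisfies (C2) with $D\le C\log n$.

Let $\mathbf u$ and $\tilde{\mathbf u}$ collect the $n$ copies of $u$ and $\tilde u$. The rows of $Q$ are orthonormal, so $QX$ has independent $N(0,\Sigma)$ rows. Theorem 3 and the chain rule give
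$$
E\,\mathrm{KL}\{\operatorname{law}(Q\tilde{\mathbf u}\mid QX)\,\|\,\gamma\}\le C(b\log n)^4.
$$
Apply the inequality $\mathcal W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu)$ of Talagrand (1996) conditionally on $QX$. It supplies $g\sim N(0,I_m)$, independent of $QX$, with $E|Q\tilde{\mathbf u}-g|^2\le C(b\log n)^4$.

Also $E|Q(\tilde{\mathbf u}-\mathbf u)|^2\le n\sigma^2=1$. Since $T=XB+\Psi^{1/2}\mathbf u$ and $\Psi\le1$, the claim holds with $\varepsilon=\Psi^{1/2}g$ and $e=\Psi^{1/2}(Q\mathbf u-g)$. ∎

## REFERENCES

Artstein, S., Ball, K., Barthe, F., and Naor, A. (2004), "Solution of Shannon's Problem on the Monotonicity of Entropy," *Journal of the American Mathematical Society*, 17, 975–982.

Bakry, D., Gentil, I., and Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*, Cham: Springer.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and Müller, K.-R. (2006), "In Search of Non-Gaussian Components of a High-Dimensional Distribution," *Journal of Machine Learning Research*, 7, 247–282.

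Bonis, T. (2020), "Stein's Method for Normal Approximation in Wasserstein Distances With Application to the Multivariate Central Limit Theorem," *Probability Theory and Related Fields*, 178, 827–860.

Brillinger, D. R. (1983), "A Generalized Linear Model With 'Gaussian' Regressor Variables," in *A Festschrift for Erich L. Lehmann*, Belmont, CA: Wadsworth, pp. 97–114.

Bubeck, S., and Ganguly, S. (2018), "Entropic CLT and Phase Transition in High-Dimensional Wishart Matrices," *International Mathematics Research Notices*, 2018, 588–606.

Bühlmann, P., and van de Geer, S. (2015), "High-Dimensional Inference in Misspecified Linear Models," *Electronic Journal of Statistics*, 9, 1449–1473.

Chatterjee, S., and Meckes, E. (2008), "Multivariate Normal Approximation Using Exchangeable Pairs," *ALEA*, 4, 257–283.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013), "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *The Annals of Statistics*, 41, 2786–2819.

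Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, Amsterdam: North-Holland, pp. 317–366.

Diaconis, P., Eaton, M. L., and Lauritzen, S. L. (1992), "Finite de Finetti Theorems in Linear Models and Multivariate Analysis," *Scandinavian Journal of Statistics*, 19, 289–315.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society, Ser. B*, 70, 849–911.

Johnson, O., and Barron, A. (2004), "Fisher Information Inequalities and the Central Limit Theorem," *Probability Theory and Related Fields*, 129, 391–409.

Ledoux, M., Nourdin, I., and Peccati, G. (2015), "Stein's Method, Logarithmic Sobolev and Transport Inequalities," *Geometric and Functional Analysis*, 25, 256–306.

Li, K.-C., and Duan, N. (1989), "Regression Analysis Under Link Violation," *The Annals of Statistics*, 17, 1009–1052.

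Meckes, E. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge: Cambridge University Press.

Montanari, A., and Saeed, B. (2022), "Universality of Empirical Risk Minimization," in *Proceedings of the 35th Conference on Learning Theory*.

Neykov, M., Liu, J. S., and Cai, T. (2016), "L1-Regularized Least Squares for Support Recovery of High Dimensional Single Index Models With Gaussian Designs," *Journal of Machine Learning Research*, 17.

Otto, F., and Villani, C. (2000), "Generalization of an Inequality by Talagrand and Links With the Logarithmic Sobolev Inequality," *Journal of Functional Analysis*, 173, 361–400.

Plan, Y., and Vershynin, R. (2016), "The Generalized Lasso With Non-Linear Observations," *IEEE Transactions on Information Theory*, 62, 1528–1537.

Talagrand, M. (1996), "Transportation Cost for Gaussian and Other Product Measures," *Geometric and Functional Analysis*, 6, 587–600.

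Thrampoulidis, C., Abbasi, E., and Hassibi, B. (2015), "LASSO With Non-Linear Measurements Is Equivalent to One With Linear Measurements," in *Advances in Neural Information Processing Systems*, 28.

Zhu, L.-P., Li, L., Li, R., and Zhu, L.-X. (2011), "Model-Free Feature Screening for Ultrahigh-Dimensional Data," *Journal of the American Statistical Association*, 106, 1464–1475.
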